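\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{Span}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wt}{\widetilde}
\newcommand{\intv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\uin}[1]{|\!|\!| #1 |\!|\!|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

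\title[Gaussian noise: estimates for every principal angle]{Matrices with Gaussian noise: two-sided estimates for every principal angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be an arbitrary real matrix and let $E$ have independent standard Gaussian entries. We bound, from above and from below, each principal angle between a singular subspace of $A$ and its counterpart for $A+E$. The bounds are explicit in the singular values of $A$, and they match up to absolute constant factors in the size and in the index of the angle. They determine the order of the expected error in every unitarily invariant norm, for every block of consecutive singular vectors, and separately on the left and on the right. Nothing is assumed about the rank, the gaps, the strength of the signal or the shape of the matrix. This sharpens the stochastic Davis--Kahan--Wedin theorem of O'Rourke, Vu and Wang and its later refinement by Wang.
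\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a deterministic real $N\times n$ matrix, observed through
\[ \wt A:=A+E. \]
Throughout the paper, the entries of $E$ are independent standard Gaussian random variables; other noise levels follow by scaling. We ask how far the singular subspaces of $\wt A$ lie from those of $A$.

Write $\sigma_1\ge\dots\ge\sigma_N\ge0$ for the singular values of $A$, padded with zeros if $N>n$, and put $\delta_k:=\sigma_k-\sigma_{k+1}$. Fix an orthonormal basis $u_1,\dots,u_N$ with $AA^\T u_j=\sigma_j^2u_j$, and let $U_k:=\Span\{u_1,\dots,u_k\}$. A tilde marks the same objects for $\wt A$. We state all results for left singular vectors. Those for right singular vectors follow by transposition, and in general they have a different size.

The classical estimate \cite{DK,Wedin} concerns the largest principal angle $\angle(U_k,\wt U_k)$ and holds for any perturbation.

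\begin{theorem}[Davis--Kahan--Wedin]\label{thm:wedin}
For $1\le k<N$, one has $\sin\angle(U_k,\wt U_k)\le 2\|E\|/\delta_k$.
\end{theorem}

Random noise allows much better bounds when $A$ has small rank $r$. Improving on \cite{Vu,OVW18}, O'Rourke, Vu and Wang \cite[Theorem 7]{OVW} proved that, with high probability,
\begin{equation}\label{eq:OVW}
\sin\angle(U_k,\wt U_k)\lesssim r\sqrt{\log(N+n)}\Big(\sum_{i\le k}\frac1{(\sigma_i-\sigma_{k+1})^2}\Big)^{1/2}+\frac{\|E\|}{\sigma_k}.
\end{equation}
They assume that $\sigma_k\gtrsim\sqrt{N+n}$, and that $\delta_k$ and all nonzero gaps before it are at least of order $r^2\sqrt{\log(N+n)}$. Wang \cite{Wang} reduced the gap condition to $\delta_k\gtrsim r\sqrt{r+\log(N+n)}$ and obtained
\begin{equation}\label{eq:Wang}
\sin\angle(U_k,\wt U_k)\lesssim\frac{\sqrt{k(r+\log(N+n))}}{\delta_k}\mathbf 1_{\{k\ne r\}}+\frac{\|E\|}{\sigma_k},
\end{equation}
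together with bounds in other unitarily invariant norms.

These estimates lose powers of the rank. They also treat the left and right subspaces alike, although for a wide matrix the left one can be accurate when $\sigma_k$ is far below $\|E\|$. Finally, the relative position of $U_k$ and $\wt U_k$ is described by $k$ principal angles. These can have very different sizes, and most of them can be small even when $\delta_k=0$. Our aim is to estimate all of them, for every $A$.

The answer is expressed through the numbers
\begin{equation}\label{def:w}
w_{ij}:=\frac{\sigma_i^2+\sigma_j^2+\nu}{(\sigma_i^2-\sigma_j^2)^2},\qquad \nu:=\max\{n-N,0\},
\end{equation}
where $w_{ij}:=\infty$ if $\sigma_i=\sigma_j$. It is easiest to read in the case of a single vector.

\begin{theorem}[Perturbation with Gaussian noise; simplified version]\label{thm:vector}
For every $A$ and every $1\le k\le\min\{N,n\}$,
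\[ \E\sin\angle(u_k,\wt u_k)\asymp\min\Big\{1,\Big(\sum_{j\ne k}w_{kj}\Big)^{1/2}\Big\}, \]
where the implied constants are absolute.
\end{theorem}

For example, if $A$ has rank two, then
\[ \E\sin\angle(u_1,\wt u_1)\asymp\min\Big\{1,\Big(1+\frac{\sqrt\nu}{\sigma_1}\Big)\Big(\frac1{\delta_1}+\frac{\sqrt N}{\sigma_1}\Big)\Big\}. \]
The lower bound holds for each individual matrix. In \cite{OVW}, the need for the signal-to-noise term was proved for the larger of the left and right angles, and the need for the gap term was supported by simulations. Theorem \ref{thm:vector} shows that both terms are present. It also shows that both are amplified when $\sigma_1^2$ drops below $n-N$.

\section{Main results}\label{sec:main}

All results are non-asymptotic. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\lesssim$, $\asymp$ hide only such constants.

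\subsection{Individual angle bounds}
Let $U,\wt U\subset\R^N$ be subspaces of dimension $d$, with orthogonal projections $P_U,P_{\wt U}$. We number their principal angles in \emph{decreasing} order. Thus $\sin\theta_\ell(U,\wt U)$ is the $\ell$th largest singular value of $P_{U^\perp}P_{\wt U}$, and also of $P_UP_{\wt U^\perp}$ (see \cite[Section VII.1]{Bhatia}). We have $\theta_1=\angle(U,\wt U)$, and $\theta_\ell=0$ for $\ell>\min\{d,N-d\}$.

For $1\le\ell\le\min\{k,N-k\}$, let
\begin{equation}\label{def:pq}
p:=k-\ell+1,\qquad q:=k+\ell
\end{equation}
be the $\ell$th indices on the two sides of the cut between $k$ and $k+1$. Define $\rho_{k,\ell}\in(0,\infty]$ by
\begin{equation}\label{def:rho}
\rho_{k,\ell}^2:=\sum_{j=1}^N w_{j\wedge p,\,j\vee q}=\sum_{i<p}w_{iq}+2\ell\,w_{pq}+\sum_{j>q}w_{pj},
\end{equation}
where $\wedge$ and $\vee$ denote minimum and maximum. Set $\rho_{k,\ell}:=0$ for $\ell>\min\{k,N-k\}$, and $\bar\rho_{k,\ell}:=\min\{1,\rho_{k,\ell}\}$.

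\begin{theorem}[Upper bound]\label{thm:upper}
Let $A$ be any real $N\times n$ matrix, let $k\le\min\{N,n\}$ and $1\le\ell\le\min\{k,N-k\}$, and let $p,q$ be as in \eqref{def:pq}. For every $t>0$, with probability at least $1-e^{-t^2}$,
\[ \sin\theta_\ell(U_k,\wt U_k)\le C\big(\rho_{k,\ell}+t\sqrt{w_{pq}}\big)\le C\rho_{k,\ell}\Big(1+\frac t{\sqrt\ell}\Big). \]
\end{theorem}

For $S\subset\intv1{\min\{N,n\}}$, put $U_S:=\Span\{u_j:j\in S\}$ and define $\wt U_S$ likewise. The latter is almost surely well defined, since the first $\min\{N,n\}$ singular values of $\wt A$ are almost surely distinct and positive. The basic case of the next theorem is $S=\intv1k$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $A$ be any real $N\times n$ matrix and let $1\le\ell\le m\le\min\{k,N-k\}$. Suppose that $S\subset\intv1{\min\{N,n\}}$ contains one of the intervals $\intv{k-m+1}{k}$, $\intv{k+1}{k+m}$ and is disjoint from the other. Then, for every $\eps>0$,
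\[ \Prob\big(\sin\theta_\ell(U_S,\wt U_S)\le\eps\bar\rho_{k,m}\big)\le 11\eps\Big(\frac m{m-\ell+1}\Big)^2. \]
\end{theorem}

Taking $m=2\ell-1$ and $\eps=1/88$, we obtain from the two theorems that
\begin{equation}\label{eq:twosided}
c\,\bar\rho_{k,2\ell-1}\le\E\sin\theta_\ell(U_k,\wt U_k)\le C\,\bar\rho_{k,\ell}\qquad\text{for all }\ell\ge1.
\end{equation}
For the largest angle the two sides agree. In particular, along any sequence of matrices, $\angle(U_k,\wt U_k)\to0$ in probability if and only if $\rho_{k,1}\to0$.

\begin{remark}
The index $2\ell-1$ in \eqref{eq:twosided} cannot be replaced by $\ell$. Take $A=0$ and $N=n=2k$, so that $\bar\rho_{k,k}=1$. The uniformly distributed subspace $\wt U_k$ meets $U_{k+1}$ in a uniformly distributed line of $U_{k+1}$. Hence $\E\sin^2\theta_k(U_k,\wt U_k)\le1/(k+1)$.
\end{remark}

\subsection{Singular subspace bounds}
The change of index disappears when we take norms. Write $U_{k,s}:=U_{\intv ks}$, and let $\sin\Theta(U,\wt U)$ be the $d\times d$ diagonal matrix with entries $\sin\theta_\ell(U,\wt U)$.

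\begin{theorem}[Singular subspace bounds]\label{thm:subspace}
Let $A$ be any real $N\times n$ matrix, let $1\le k\le s\le\min\{N,n\}$, and put $d:=s-k+1$. Define $\pi_\ell:=\max\{\bar\rho_{k-1,\ell},\bar\rho_{s,\ell}\}$ for $\ell\le d$ and $\pi_\ell:=0$ for $\ell>d$. Then
\begin{equation}\label{eq:blockangles}
c\,\pi_{2\ell-1}\le\E\sin\theta_\ell(U_{k,s},\wt U_{k,s})\le C\,\pi_{\lceil\ell/2\rceil}\qquad(1\le\ell\le d),
\end{equation}
and for every unitarily invariant norm $\uin{\cdot}$ on $d\times d$ matrices,
\begin{equation}\label{eq:norms}
c\,\uin{\diag(\pi_1,\dots,\pi_d)}\le\E\,\uin{\sin\Theta(U_{k,s},\wt U_{k,s})}\le C\,\uin{\diag(\pi_1,\dots,\pi_d)}.
\end{equation}
Moreover, for $t>0$, with probability at least $1-2e^{-t^2}$, all such norms simultaneously satisfy
\[ \uin{\sin\Theta(U_{k,s},\wt U_{k,s})}\le C(1+t)\,\uin{\diag(\pi_1,\dots,\pi_d)}. \]
\end{theorem}

For comparison with \eqref{eq:OVW} and \eqref{eq:Wang}, we record a consequence of Theorem \ref{thm:upper} in terms of the rank.

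\begin{corollary}\label{cor:rank}
In the setting of Theorem \ref{thm:upper}, suppose that $A$ has rank $r\ge k$. With probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:rank}
\sin\theta_\ell(U_k,\wt U_k)\le C\Big(1+\frac{\sqrt\nu}{\sigma_p}\Big)\Big(\frac{\sqrt r+t}{\sigma_p-\sigma_q}+\frac{\sqrt N}{\sigma_p}\Big).
\end{equation}
In particular, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:rank1}
\sin\angle(U_k,\wt U_k)\le C\Big(\frac{\sqrt r+t}{\delta_k}+\frac{\sqrt{N+n}}{\sigma_k}\Big).
\end{equation}
\end{corollary}

Recall that $\|E\|\asymp\sqrt{N+n}$ with high probability. With $t^2$ a multiple of $\log(N+n)$, the bound \eqref{eq:rank1} therefore contains \eqref{eq:OVW} and removes the factor $\sqrt k$ from \eqref{eq:Wang}. It needs none of their conditions on the singular values.

\begin{example}[Two clusters]
Let $N=n\ge4k$. Suppose that the nonzero singular values of $A$ are $\sigma$ and $\sigma-\delta$, each repeated $k$ times. Then $\rho_{k,\ell}\asymp\sqrt k/\delta+\sqrt N/\sigma$ for all $\ell\le k$, so the factor $\sqrt r$ in Corollary \ref{cor:rank} is optimal. Ignoring logarithms, the gap terms in \eqref{eq:OVW} and \eqref{eq:Wang} are $k^{3/2}/\delta$ and $k/\delta$. They require $\delta\gtrsim k^2$ and $\delta\gtrsim k^{3/2}$, respectively.
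\end{example}

\begin{example}[Full rank]
Let $N=n=2k$ and $\sigma_j=\delta(N+1-j)$, with any $\delta>0$. Then $w_{ij}\asymp\delta^{-2}(i-j)^{-2}$, and \eqref{eq:twosided} gives
\[ \E\sin\theta_\ell(U_k,\wt U_k)\asymp\min\Big\{1,\frac1{\delta\sqrt\ell}\Big\}\qquad(1\le\ell\le k/2). \]
For $\delta\ge1$, the expected spectral, Frobenius and nuclear norms of $\sin\Theta(U_k,\wt U_k)$ have orders $1/\delta$, $\sqrt{\log N}/\delta$ and $\sqrt N/\delta$. Theorem \ref{thm:wedin} gives no information unless $\delta\gtrsim\sqrt N$.
\end{example}

\subsection{Comparison with earlier results}
The closest works are \cite{OVW} and \cite{Wang}, discussed above. Both give explicit numerical constants, which we have not computed for our upper bounds. The second also contains entrywise estimates, which we do not address.

Cai and Zhang \cite{CZ} showed that left and right singular subspaces have different rates. When $k=r$ is the rank, they prove $\E\sin^2\angle(U_r,\wt U_r)\lesssim N(\sigma_r^2+n)/\sigma_r^4$ for sub-Gaussian noise, with a Frobenius analogue and matching minimax lower bounds. For Gaussian noise, their upper bound follows from the case $k=r$ of \eqref{eq:rank}. Lai and Mangoubi \cite{LM} use a matrix diffusion to obtain one-sided Frobenius bounds under gap assumptions. For fixed rank and proportional dimensions, the limits and fluctuations of the singular vectors are known precisely \cite{BGN,BDW}.

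Sums of inverse squared gaps arise in first-order perturbation theory. Zhong \cite{Zhong} justified such a bound for the leading eigenvector of a symmetric matrix, up to logarithms and under a condition on the gaps. Jirak and Wahl \cite{JW} proved Frobenius bounds under a relative gap condition. More general noise is treated by Tran and Vu \cite{TV}, by Liu, Wang and Wang \cite{LWW}, and by Zhong and Ling \cite{ZL}. Our proofs use the Gaussian distribution in an essential way and do not cover those noise models.

Wahl \cite{Wahl} derived lower bounds for the squared Frobenius error, in principal component analysis and in symmetric matrix denoising, from a Cram\'er--Rao inequality along plane rotations. The use of these rotations in the proof of Theorem \ref{thm:lower} follows his idea. We add a test function that detects individual angles, and a bound on the Fisher information of $\wt A\wt A^\T$ that accounts for $\nu$.

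The upper bound also draws on known ideas. Giving up a few dimensions in exchange for a wider gap is familiar in numerical linear algebra; see \cite{HMNP} for a recent instance. Koltchinskii and Xia \cite{KX} treat the mean and the fluctuation of a spectral projection separately, as we do for a smooth function of $\wt A\wt A^\T$. The equation in Section \ref{sec:resolventproof} is a finite-size form of that of Dozier and Silverstein \cite{DS}. We derive it by the standard Gaussian method \cite{PS,LV} and analyze it by descending toward the real axis, as in proofs of local laws \cite{EY}. The need to correct for the displacement of the singular values is a central point of \cite{OVW}, and our function $\omega$ plays the role of their function $\varphi$.

\subsection{Outline and notation}
Section \ref{sec:tools} states the tools, the main ones being Lemma \ref{lem:resolvent} and Theorem \ref{thm:comparison}. In Section \ref{sec:mainproof} we deduce the results above from Theorems \ref{thm:comparison} and \ref{thm:lower}. Theorem \ref{thm:comparison} is proved in Section \ref{sec:comparisonproof} and Lemma \ref{lem:resolvent} in Section \ref{sec:resolventproof}. Appendix \ref{app:lower}, which is independent of these sections, proves Theorem \ref{thm:lower}. Appendix \ref{app:elementary} contains two elementary proofs.

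We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\intv ij:=\{i,\dots,j\}$. The standard basis vectors are $e_j$. The projections onto the spans of $\{u_j\}_{j\in J}$ and $\{\wt u_j\}_{j\in J}$ are $P_J$ and $\wt P_J$. A scalar added to a matrix stands for that multiple of the identity.

\section{Basic tools and an overview of the proof}\label{sec:tools}

The law of $E$ is invariant under orthogonal transformations on both sides. We may therefore assume from now on that $A$ is rectangular diagonal, with $A_{jj}=\sigma_j$ and $u_j=e_j$. Put
\[ H:=\wt A\wt A^\T,\qquad\lambda_j:=\sigma_j^2,\qquad\wt\lambda_j:=\wt\sigma_j^2,\qquad h:=n-N. \]

\subsection{Linear algebra}
The following two facts are proved in Appendix \ref{app:elementary}.

\begin{proposition}\label{prop:DK}
Let $F=\sum_j\phi_ju_ju_j^\T$ and $\wt F=\sum_j\wt\phi_j\wt u_j\wt u_j^\T$, where $(\phi_j)$ and $(\wt\phi_j)$ are non-increasing. Let $p,q$ be as in \eqref{def:pq}. If $\phi_p>\phi_q$, then
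\[ \sin\theta_\ell(U_k,\wt U_k)\le\frac{2\|\wt F-F\|}{\phi_p-\phi_q}. \]
\end{proposition}

\begin{proposition}\label{prop:arctan}
Let $x\in\R$, $\Delta>0$, $z_0=x+\ii\Delta$ and $f(y)=\arctan((y-x)/\Delta)$. For all real $y,y'$,
\[ |f(y)-f(y')|\le\frac{\pi|y-y'|}{\max\{|y-z_0|,|y'-z_0|\}}. \]
\end{proposition}

For $y>y'\ge0$, the function
\[ \frac{y+y'+\nu}{(y-y')^2}=\frac1{y-y'}+\frac{2y'+\nu}{(y-y')^2} \]
decreases in $y$ and increases in $y'$. Consequently,
\begin{equation}\label{eq:monotone}
w_{i'j'}\le w_{ij}\qquad\text{whenever }i'\le i<j\le j'.
\end{equation}
In particular, $\rho_{k,\ell}$ is non-increasing in $\ell$.

\subsection{Resolvent}
Fix an eigenvalue $a>0$ of $AA^\T$ and a scale $0<\Delta\le a$. Define
\begin{equation}\label{def:R}
L:=a+\nu,\qquad\kappa:=\frac{\sqrt L}\Delta,\qquad R:=\Big(\sum_{j=1}^N\frac{\lambda_j+L}{(|\lambda_j-a|+\Delta)^2}\Big)^{1/2}.
\end{equation}
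A term with $\lambda_j=a$ shows that $\kappa\le R$. For $\Im z>0$, let
\[ G(z):=(H-z)^{-1},\qquad D(z):=\E\sum_{j=1}^N\frac{\wt\lambda_j+|z|}{|\wt\lambda_j-z|^2}. \]
The next lemma compares the mean of $G$ with the resolvent of a translate of $AA^\T$.

\begin{lemma}\label{lem:resolvent}
There is an absolute constant $c_0>0$ such that, if $R\le c_0$, one can find a deterministic point $z_0=x+\ii\Delta$ with the following properties.
\begin{enumerate}
\item[(a)] $|z_0|\le CL$ and $D(z_0)\le CR^2$.
\item[(b)] Let $j\in\intv1N$ and $y_j:=x+\lambda_j-a$. There is a deterministic point $z$, with $\tau:=\Im z>0$, such that
\[ \tau\le2|y_j-z_0|,\qquad|y_j-z|\le C\tau,\qquad\Big|\E G_{jj}(z)-\frac1{y_j-z}\Big|\le\frac{CR^2}\tau. \]
\end{enumerate}
\end{lemma}

\subsection{Comparison of the spectral decompositions}
Even after a translation, $H$ may differ from $AA^\T$ in norm by far more than $\Delta$. The two matrices become close once we apply a bounded increasing function that varies on the scale $\Delta$.

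\begin{theorem}[Comparison theorem]\label{thm:comparison}
Let $a,\Delta,\kappa,R$ be as in \eqref{def:R}. There is a deterministic $x\in\R$ such that, for every $t>0$, with probability at least $1-e^{-t^2}$,
\[ \Big\|\arctan\Big(\frac{H-x}\Delta\Big)-\arctan\Big(\frac{AA^\T-a}\Delta\Big)\Big\|\le C(R+t\kappa). \]
\end{theorem}

\subsection{Additional tools}
Let $g$ be a standard Gaussian vector. For smooth complex-valued $F$ with bounded gradient, we use integration by parts, $\E[g_iF(g)]=\E\,\partial_iF(g)$, and the Poincar\'e inequality, $\E|F(g)-\E F(g)|^2\le\E\|\nabla F(g)\|^2$. If $F$ is real-valued and $K$-Lipschitz, then
\begin{equation}\label{eq:concentration}
\Prob\big(F(g)>\E F(g)+\sqrt2Kt\big)\le e^{-t^2}.
\end{equation}
See \cite[Chapters 3 and 5]{BLM} for these two inequalities. We need two further published results.

\begin{lemma}[Maurey--Pisier inequality; {\cite[Theorem 2.2]{Pisier}}]\label{lem:MP}
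Let $\Phi$ be a smooth map, with bounded differential $\mathrm d\Phi$, from a Euclidean space to a finite-dimensional normed space. If $g,g'$ are independent standard Gaussian vectors, then
\[ \E\|\Phi(g)-\E\Phi(g)\|\le\frac\pi2\,\E\|\mathrm d\Phi(g)[g']\|. \]
\end{lemma}

\begin{lemma}[Lata{\l}a \cite{Latala}]\label{lem:Latala}
If $g_{ij}$ are independent standard Gaussian variables and $b_{ij}$ are real numbers, then
\[ \E\|(b_{ij}g_{ij})\|\le C\Big[\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}b_{ij}^4\Big)^{1/4}\Big]. \]
\end{lemma}

If the matrix is square and $b_{ij}^2\le\min\{d_i,d_j\}$, then $b_{ij}^4\le d_id_j$. Each of the three terms in brackets is then at most $(\sum_id_i)^{1/2}$.

\subsection{Overview of the proofs}
An increasing function of a symmetric matrix has the same eigenvectors, in the same order. To bound the $\ell$th angle, we can thus apply Proposition \ref{prop:DK} to the two matrices in Theorem \ref{thm:comparison}, with $a=\lambda_p$ and $\Delta=\lambda_p-\lambda_q$. We never locate an individual singular value of $\wt A$, and so no gap condition arises.

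To prove Theorem \ref{thm:comparison}, we split the first matrix into its mean and its fluctuation. The mean is diagonal by symmetry, so the scalar estimates of Lemma \ref{lem:resolvent} control its spectral norm. Lemma \ref{lem:MP} reduces the fluctuation to a Gaussian matrix with independent entries in the singular basis of $\wt A$. By Proposition \ref{prop:arctan}, its variances are dominated by a profile $\min\{d_i,d_j\}$, for which Lemma \ref{lem:Latala} loses no logarithm.

For the lower bound, we show that the law of $H$ has Fisher information at most $1/w_{ij}$ with respect to rotations in the plane of $u_i$ and $u_j$. We test this against a smoothed nuclear norm, whose second derivative is large when many principal angles are small.

\section{Proofs of Theorems \ref{thm:upper}, \ref{thm:subspace} and \ref{thm:vector}}\label{sec:mainproof}

Here we take Theorems \ref{thm:comparison} and \ref{thm:lower} as given.

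\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\lambda_p>\lambda_q$, as otherwise the bound is infinite. Take $a=\lambda_p$ and $\Delta=\lambda_p-\lambda_q$ in \eqref{def:R}. Then $\kappa^2\le w_{pq}$. For $j\le p$, the $j$th term of $R^2$ is
\[ \frac{\lambda_j+\lambda_p+\nu}{(\lambda_j-\lambda_q)^2}\le2w_{jq}. \]
For $j>p$, its numerator is at most $2(\lambda_p+\nu)$ and its denominator is at least $(\lambda_p-\lambda_{j\vee q})^2$, so the term is at most $2w_{p,j\vee q}$. Hence $R^2\le2\rho_{k,\ell}^2$.

Apply Proposition \ref{prop:DK} to $F=\arctan((AA^\T-a)/\Delta)$ and $\wt F=\arctan((H-x)/\Delta)$. Since $\phi_p=0$ and $\phi_q=-\pi/4$, we obtain $\sin\theta_\ell(U_k,\wt U_k)\le\frac8\pi\|\wt F-F\|$. Theorem \ref{thm:comparison} gives the first inequality. The second follows from $2\ell w_{pq}\le\rho_{k,\ell}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
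Let $S=\intv ks$ and write $\theta_\ell=\theta_\ell(U_S,\wt U_S)$. We have
\[ P_{S^c}\wt P_S=\big(P_{\intv{s+1}N}\wt P_{\intv1s}+P_{\intv1{k-1}}\wt P_{\intv kN}\big)\wt P_S. \]
The $(2\ell-1)$th singular value of a sum of two matrices is at most the sum of their $\ell$th singular values. Therefore
\[ \sin\theta_{2\ell-1}\le\sin\theta_\ell(U_s,\wt U_s)+\sin\theta_\ell(U_{k-1},\wt U_{k-1}). \]
Apply Theorem \ref{thm:upper} to each angle on the right that is not identically zero, with $\sqrt{t^2+\ell}$ in place of $t$. Since $\sum_{\ell\ge1}e^{-\ell}<1$, and sines are at most one, with probability at least $1-2e^{-t^2}$ we have
\begin{equation}\label{eq:simultaneous}
\sin\theta_\ell\le C(1+t)\,\pi_{\lceil\ell/2\rceil}\qquad\text{for all }\ell\le d.
\end{equation}
Integrating the tail proves the upper bound in \eqref{eq:blockangles}.

For the lower bound, let $m=2\ell-1$ and assume $\pi_m>0$. Then $m\le d$, and $\pi_m=\bar\rho_{k',m}$ for some $k'\in\{k-1,s\}$ with $m\le\min\{k',N-k'\}$. The set $S$ satisfies the hypothesis of Theorem \ref{thm:lower} at the cut $k'$. Thus $\sin\theta_\ell>\pi_m/88$ with probability at least $1/2$, which completes the proof of \eqref{eq:blockangles}.

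Identify vectors in $\R^d$ with diagonal matrices. A unitarily invariant norm is invariant under permutations of the coordinates and monotone in their absolute values. The sequence $(\pi_\ell)$ is non-increasing, so splitting vectors into their odd and even coordinates gives
\[ \uin{(\pi_{\lceil\ell/2\rceil})_{\ell\le d}}\le2\,\uin{(\pi_\ell)_{\ell\le d}}\le4\,\uin{(\pi_{2\ell-1})_{\ell\le d}}. \]
The upper bounds for the norms now follow from \eqref{eq:simultaneous}. The lower bound follows from \eqref{eq:blockangles} and Jensen's inequality, $\E\,\uin{\sin\Theta}\ge\uin{\E\sin\Theta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vector}]
Put $V=\sum_{j\ne k}w_{kj}$. By \eqref{def:rho} and \eqref{eq:monotone},
\[ \sum_{j>k}w_{kj}\le\rho_{k,1}^2\le2V,\qquad\sum_{i<k}w_{ik}\le\rho_{k-1,1}^2\le2V. \]
The claim is therefore the case $s=k$ of \eqref{eq:blockangles}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
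In the first sum in \eqref{def:rho}, each term with $j\le r$ is at most $w_{pq}\le(1+\nu/\sigma_p^2)/(\sigma_p-\sigma_q)^2$. Each term with $j>r$ equals $(1+\nu/\sigma_p^2)/\sigma_p^2$. Theorem \ref{thm:upper} now gives \eqref{eq:rank}. The bound \eqref{eq:rank1} follows from the case $\ell=1$ if $\sigma_k^2\ge\nu$, and is trivial otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:comparison}}\label{sec:comparisonproof}

The norm in question never exceeds $\pi$, so we may assume $R\le c_0$. Take $z_0=x+\ii\Delta$ and $y_j$ from Lemma \ref{lem:resolvent}, and let $f(y)=\arctan((y-x)/\Delta)$. We must compare $f(H)$ with $\diag(f(y_1),\dots,f(y_N))$.

\medskip
\noindent\emph{Step 1. The mean.} For every $N\times N$ diagonal sign matrix $O$, there is an $n\times n$ diagonal sign matrix $O'$ with $OAO'=A$. Hence $OHO$ has the same law as $H$, and $\E f(H)$ is diagonal.

Fix $j$, and take $z$ and $\tau$ from Lemma \ref{lem:resolvent}(b). Let $\mu$ be the probability measure on $\R$ defined by $\int\varphi\,d\mu=\E\,\varphi(H)_{jj}$. Put $\chi(y)=(y-z)^{-1}$ and $v(y)=\chi(y)-\chi(y_j)$. Since $|\chi|^2=\tau^{-1}\Im\chi$ on $\R$,
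\[ |v(y)|^2=\tau^{-1}\Im v(y)-2\Re\big(\overline{\chi(y_j)}\,v(y)\big). \]
The right side is real-linear in $v$, and $|\chi(y_j)|\le1/\tau$. It follows that
\begin{equation}\label{eq:L2}
\int|v|^2\,d\mu\le\frac3\tau\Big|\int v\,d\mu\Big|=\frac3\tau\,|\E G_{jj}(z)-\chi(y_j)|\le\frac{CR^2}{\tau^2}.
\end{equation}
The bound $|y_j-z|\le C\tau$ gives
\[ \tau|v(y)|=\frac{\tau|y-y_j|}{|y-z|\,|y_j-z|}\ge c\min\Big\{1,\frac{|y-y_j|}\tau\Big\}. \]
Proposition \ref{prop:arctan} and $\tau\le2|y_j-z_0|$ give $|f(y)-f(y_j)|\le\pi\min\{1,2|y-y_j|/\tau\}$. Thus $|f(y)-f(y_j)|\le C\tau|v(y)|$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, $|\E f(H)_{jj}-f(y_j)|\le CR$. We conclude that
\begin{equation}\label{eq:mean}
\|\E f(H)-\diag(f(y_1),\dots,f(y_N))\|\le CR.
\end{equation}

\medskip
\noindent\emph{Step 2. The fluctuation.} Consider the smooth map $\Phi(X)=f(XX^\T)$. Let $\wt A=O_1\wt\Sigma O_2^\T$ be a full singular value decomposition. For an $N\times n$ matrix $E'$, put $\Gamma=O_1^\T E'O_2$. The formula for the differential of a matrix function \cite[Theorem V.3.3]{Bhatia} yields
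\[ \mathrm d\Phi(\wt A)[E']=O_1(B+B^\T)O_1^\T,\qquad B_{ij}=b_{ij}\Gamma_{ij},\qquad b_{ij}=\wt\sigma_j\,\frac{f(\wt\lambda_i)-f(\wt\lambda_j)}{\wt\lambda_i-\wt\lambda_j}. \]
Here $B$ is $N\times N$, its columns with $j>n$ are zero, and the quotient means $f'(\wt\lambda_j)$ when $\wt\lambda_i=\wt\lambda_j$.

Let $M_{ij}=\max\{|\wt\lambda_i-z_0|,|\wt\lambda_j-z_0|\}$. Since $\wt\lambda_j\le|z_0|+M_{ij}$, Proposition \ref{prop:arctan} gives
\[ b_{ij}^2\le\pi^2\,\frac{|z_0|+M_{ij}}{M_{ij}^2}=\pi^2\min\{d_i,d_j\},\qquad d_i:=\frac{|z_0|}{|\wt\lambda_i-z_0|^2}+\frac1{|\wt\lambda_i-z_0|}. \]
By Lemma \ref{lem:resolvent}(a),
\[ \max_id_i\le\frac{2|z_0|}{\Delta^2}\le C\kappa^2,\qquad\E\sum_id_i\le2D(z_0)\le CR^2. \]
The first bound holds for every value of $\wt A$. Hence $\Phi$ is $C\kappa$-Lipschitz in the Frobenius norm.

Now let $E'$ be an independent copy of $E$. Given $E$, the entries of $\Gamma$ are independent standard Gaussians. Lemmas \ref{lem:MP} and \ref{lem:Latala} imply
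\[ \E\|f(H)-\E f(H)\|\le\pi\,\E\|B\|\le C\,\E\Big(\sum_id_i\Big)^{1/2}\le CR. \]
By \eqref{eq:concentration}, $\|f(H)-\E f(H)\|\le C(R+t\kappa)$ with probability at least $1-e^{-t^2}$. Together with \eqref{eq:mean}, this proves the theorem. \qed

\section{Proof of Lemma \ref{lem:resolvent}}\label{sec:resolventproof}

We assume $R\le c_0\le1/3$. The constants $C$ in this section do not depend on $c_0$. If $h<0$, then at least $|h|$ of the $\lambda_j$ vanish, and each contributes at least $1/(4a)$ to $R^2$. Thus $|h|\le4aR^2\le a/2$ in that case. For either sign of $h$,
\begin{equation}\label{eq:h}
|h|\le L,\qquad L/2\le a+h\le L.
\end{equation}

On the upper half-plane, define the deterministic holomorphic functions
\[ \beta(z):=1+\E\tr G(z),\qquad\omega(z):=z\beta(z)^2-h\beta(z). \]
We write $\tau=\Im z$ and often omit the argument $z$. For $y\ge0$ we have
\[ |y-z|\le y+|z|,\qquad\Im\frac1{y-z}=\frac\tau{|y-z|^2},\qquad\Im\frac z{y-z}=\frac{\tau y}{|y-z|^2}. \]
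Summing over the eigenvalues of $H$ gives
\begin{equation}\label{eq:beta}
|\beta-1|\le D,\qquad|\beta'|\le\frac D{|z|},\qquad|\Im\beta|\le\frac{\tau D}{|z|},\qquad|\Im(z\beta)-\tau|\le\tau D,
\end{equation}
as well as the identity
\begin{equation}\label{eq:Ward}
\Im\big[(z+|z|)(\beta-1)\big]=\tau D.
\end{equation}

We begin with an approximate equation for the mean of the resolvent.

\begin{lemma}\label{lem:equation}
If $D(z)\le1$, then there are complex numbers $\eps_1,\dots,\eps_N$ such that
\begin{equation}\label{eq:equation}
(\lambda_j-\omega)\,\E G_{jj}=\beta+\eps_j\sqrt{\lambda_j+|z|},\qquad\sum_j|\eps_j|^2\le\frac{CD}{\tau^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $K=G\wt A$ and $Z=\tr G-\E\tr G$. The matrix $G$ is complex symmetric, and
\[ \frac{\partial G_{jl}}{\partial E_{i\alpha}}=-G_{ji}K_{l\alpha}-K_{j\alpha}G_{il},\qquad
\frac{\partial K_{j\alpha}}{\partial E_{i\alpha}}=G_{ji}-G_{ji}(\wt A^\T K)_{\alpha\alpha}-K_{j\alpha}K_{i\alpha}. \]
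Since $\tr(\wt A^\T K)=N+z\tr G$, integration by parts gives
\[ \E[GE]=-\E[GK+(\tr G)K],\qquad\E[KE^\T]=\E[(h-z\tr G)G-KK^\T]. \]
Insert these into the identities $K=GA+GE$ and $\Id+zG=KA^\T+KE^\T$. We obtain
\begin{align*}
\beta\,\E K&=(\E G)A-\mathcal E_1,&\mathcal E_1&:=\E[ZK+GK],\\
(\E K)A^\T&=\Id+(z\beta-h)\,\E G+\mathcal E_2,&\mathcal E_2&:=\E[zZG+KK^\T].
\end{align*}
Eliminating $\E K$ yields
\begin{equation}\label{eq:matrixequation}
(\E G)(AA^\T-\omega)=\beta\,\Id+\mathcal E_1A^\T+\beta\,\mathcal E_2.
\end{equation}

The singular value decomposition of $\wt A$ shows that
\[ \|G\|\le\frac1\tau,\qquad\|K\|^2\le\frac{2|z|}{\tau^2},\qquad\E\|G\|_F^2\le\frac D{|z|},\qquad\E\|K\|_F^2\le D. \]
The gradient of $\tr G$ with respect to $E$ is $-2GK$, so the Poincar\'e inequality gives $\E|Z|^2\le4D/\tau^2$. By the Cauchy--Schwarz inequality and $D\le1$,
\[ \|\mathcal E_1\|_F\le\frac{2D+\sqrt D}\tau\le\frac{3\sqrt D}\tau,\qquad
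\|\mathcal E_2\|_F\le\frac{\sqrt{|z|}\,(2D+\sqrt{2D})}\tau\le\frac{4\sqrt{|z|D}}\tau. \]
The entry $(\mathcal E_1A^\T)_{jj}$ equals $\sigma_j(\mathcal E_1)_{jj}$ for $j\le n$ and vanishes otherwise. As $|\beta|\le2$, the diagonal of \eqref{eq:matrixequation} gives \eqref{eq:equation}.
\end{proof}

Call a point $z$ \emph{admissible} if
\[ \tau\ge\Delta,\qquad D(z)\le\tfrac14,\qquad|\omega(z)-a-\ii\tau|\le\tfrac12\tau. \]
These rough conditions imply much stronger ones.

\begin{lemma}\label{lem:improve}
If $z$ is admissible, then
\begin{enumerate}
\item[(i)] $L/13\le|z|\le3(L+\tau)$;
\item[(ii)] $D(z)\le CR^2$;
\item[(iii)] $|\Im\omega(z)-\tau|\le CR^2\tau$;
\item[(iv)] $|\E G_{jj}(z)-(\lambda_j-\omega(z))^{-1}|\le CR^2/\tau$ whenever $|\lambda_j-a|\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:h} and \eqref{eq:beta}, we have $\frac34\le|\beta|\le\frac54$ and
\[ |z\beta^2-(a+h)|=|\omega-a+h(\beta-1)|\le\tfrac32\tau+\tfrac14L. \]
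Since $L/2\le a+h\le L$ and $\tau\le|z|$, this proves (i). Using also $\Delta\le\min\{L,\tau\}$, we get
\begin{equation}\label{eq:sizes}
|h|+|\omega|\le C|z|,\qquad|z|/\tau^2\le6\kappa^2\le6R^2.
\end{equation}
Admissibility further implies
\begin{equation}\label{eq:distance}
|\lambda_j-\omega|\ge\tfrac12|\lambda_j-a-\ii\tau|\ge\tfrac13(|\lambda_j-a|+\tau).
\end{equation}

For (ii), set
\[ V:=\sum_j\frac{\lambda_j+|z|}{|\lambda_j-\omega|^2},\qquad g:=\sum_j\frac1{\lambda_j-\omega}. \]
Because $|\lambda_j-a|+\Delta\le2(\lambda_j+L)$,
\[ \frac\tau{(|\lambda_j-a|+\tau)^2}\le\frac1{|\lambda_j-a|+\Delta}\le\frac{2(\lambda_j+L)}{(|\lambda_j-a|+\Delta)^2}. \]
Together with (i) and \eqref{eq:distance}, this gives $V\le CR^2$. We also have
\[ |g|\le\sum_j\frac{\lambda_j+|\omega|}{|\lambda_j-\omega|^2}\le CV,\qquad|\Im g|=\sum_j\frac{|\Im\omega|}{|\lambda_j-\omega|^2}\le\frac{3\tau V}{2|z|}. \]
Divide \eqref{eq:equation} by $\lambda_j-\omega$ and sum over $j$. The Cauchy--Schwarz inequality gives
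\[ |\beta-1-\beta g|\le C\sqrt{VD}/\tau. \]
The number $(z+|z|)\beta$ has modulus at most $3|z|$ and, by \eqref{eq:Ward}, imaginary part $\tau(1+D)$. Using \eqref{eq:Ward} once more, we find
\[ \tau D\le\tau(1+D)|g|+3|z|\,|\Im g|+\frac{C|z|\sqrt{VD}}\tau\le C\tau\big(V+\sqrt{VD}\big), \]
where the last step uses \eqref{eq:sizes}. Hence $D\le CV\le CR^2$.

Part (iii) follows from (ii), \eqref{eq:beta}, \eqref{eq:sizes} and the formula
\[ \Im\omega=\Im(z\beta)\Re\beta+(\Re(z\beta)-h)\Im\beta. \]
Finally, if $|\lambda_j-a|\le\tau$, then $\lambda_j\le C|z|$. By \eqref{eq:equation}, (ii) and \eqref{eq:sizes},
\[ |(\lambda_j-\omega)\,\E G_{jj}-1|\le D+C\sqrt{|z|D}/\tau\le CR^2. \]
Dividing by $|\lambda_j-\omega|\ge\tau/3$ proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
Let $\tau_b=2^b\Delta$ for integers $b\ge0$. We construct admissible points $z_b=x_b+\ii\tau_b$ by downward induction on $b$.

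At $z=\ii\tau$ we have $D\le2N/\tau$, so $\omega-z=z(\beta-1)(\beta+1)-h\beta$ stays bounded as $\tau\to\infty$. Thus $z_{b_*}:=\ii\tau_{b_*}$ is admissible for all large $b_*$. Fix such a $b_*\ge1$ with $\tau_{b_*-1}\ge\max_j|\lambda_j-a|$.

Suppose that $z_b$ is admissible, where $b\ge1$, and define
\begin{equation}\label{eq:update}
x_{b-1}:=x_b+a-\Re\omega(z_b).
\end{equation}
Every $\zeta$ on the segment from $z_b$ to $z_{b-1}$ satisfies $|\zeta-z_b|\le\tau_b$ and $\Im\zeta\ge\tau_b/2$. Hence $|y-z_b|\le3|y-\zeta|$ for all real $y$, and $|z_b|/3\le|\zeta|\le2|z_b|$. Lemma \ref{lem:improve} gives
\begin{equation}\label{eq:segment}
D(\zeta)\le18D(z_b)\le CR^2,\qquad|h|\le C|\zeta|.
\end{equation}
Since $\omega'(\zeta)=\beta^2+(2\zeta\beta-h)\beta'$, it follows from \eqref{eq:beta} that $|\omega'-1|\le CR^2$ on the segment. By \eqref{eq:update},
\[ \omega(z_b)+z_{b-1}-z_b=a+\ii\tau_{b-1}+\ii(\Im\omega(z_b)-\tau_b). \]
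Integrating $\omega'-1$ along the segment and using Lemma \ref{lem:improve}(iii), we get
\begin{equation}\label{eq:target}
|\omega(z_{b-1})-a-\ii\tau_{b-1}|\le CR^2\tau_{b-1}.
\end{equation}
The constants in \eqref{eq:segment} and \eqref{eq:target} were derived from the admissibility of $z_b$ alone, so they are the same at every step. If $c_0$ is a sufficiently small absolute constant, these two bounds show that $z_{b-1}$ is admissible. This completes the construction.

Set $x=x_0$. Property (a) follows from Lemma \ref{lem:improve}(i) and (ii). For (b), note that \eqref{eq:update} and \eqref{eq:target} imply
\begin{equation}\label{eq:drift}
|x_b-x|\le CR^2(\tau_1+\dots+\tau_b)\le CR^2\tau_b\qquad(0\le b<b_*).
\end{equation}
Given $j$, take the least $b\ge0$ with $|\lambda_j-a|\le\tau_b$, and let $z=z_b$. Then $b<b_*$. By minimality, $\tau_b\le2\max\{\Delta,|\lambda_j-a|\}\le2|y_j-z_0|$. By \eqref{eq:drift}, $|y_j-z_b|\le C\tau_b$. Moreover,
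\[ |(y_j-z_b)-(\lambda_j-\omega(z_b))|\le|x-x_b|+|\omega(z_b)-a-\ii\tau_b|\le CR^2\tau_b. \]
Both $y_j-z_b$ and $\lambda_j-\omega(z_b)$ have modulus at least $\tau_b/3$, so their reciprocals differ by at most $CR^2/\tau_b$. Lemma \ref{lem:improve}(iv) now gives the last estimate in (b).
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For $i\ne j$, let $O_t=O_t^{ij}:=\exp(t(e_je_i^\T-e_ie_j^\T))$. This rotation sends $e_i$ to $e_i\cos t+e_j\sin t$.

\begin{lemma}\label{lem:score}
There is a random variable $\xi_{ij}$ with $\E\xi_{ij}^2=1/w_{ij}$ such that, for every bounded measurable function $F$,
\[ \frac d{dt}\Big|_{t=0}\E F(O_t^\T HO_t)=\E[F(H)\,\xi_{ij}]. \]
\end{lemma}

\begin{proof}
The matrix $O_t^\T\wt A$ has the law of $O_t^\T A+E$. Differentiating its Gaussian density shows that the derivative equals $\E[F(H)\zeta_-]$, where
\[ \zeta_-:=(EA^\T)_{ij}-(EA^\T)_{ji}. \]
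Define also
\[ \zeta_+:=(EA^\T)_{ij}+(EA^\T)_{ji}+\sum_{N<\alpha\le n}E_{i\alpha}E_{j\alpha},\qquad\xi_{ij}:=\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j+\nu}\,\zeta_+, \]
with $\xi_{ij}:=0$ if $\lambda_i=\lambda_j$. Since $\E\zeta_+^2=\lambda_i+\lambda_j+\nu$, we have $\E\xi_{ij}^2=1/w_{ij}$. It remains to show that $\E[\zeta_--\xi_{ij}\mid H]=0$.

Let $T$ be real symmetric with $\|T\|<1$, and put $\Sigma=(\Id+T)^{-1}$. Reweight the law of $E$ by the probability density proportional to $\exp(-\frac12\tr TH)$. The columns of $\wt A$ remain independent Gaussian vectors, now with covariance $\Sigma$, and the mean of $\wt A$ becomes $\Sigma A$. In particular, $EA^\T$ has mean $(\Sigma-\Id)AA^\T$. The columns of $A$ with index $\alpha>N$ vanish. Hence the new means of $\zeta_-$ and $\zeta_+$ are $(\lambda_j-\lambda_i)\Sigma_{ij}$ and $(\lambda_i+\lambda_j+\nu)\Sigma_{ij}$. Therefore
\[ \E\big[(\zeta_--\xi_{ij})\exp(-\tfrac12\tr TH)\big]=0. \]
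The finite signed measure $\mathcal B\mapsto\E[(\zeta_--\xi_{ij})\mathbf 1_{\{H\in\mathcal B\}}]$ on symmetric matrices thus has a Laplace transform that converges absolutely and vanishes near the origin. The measure is zero, as required.
\end{proof}

We now prove the theorem. We may assume $\eps\le1/2$. Write
\[ \bar\rho:=\bar\rho_{k,m},\qquad\eta:=2\eps\bar\rho\in(0,1],\qquad\alpha:=\frac{m-\ell+1}m, \]
and let $\Omega$ be the event $\{\sin\theta_\ell(U_S,\wt U_S)\le\eta/2\}$.

\medskip
\noindent\emph{Step 1. Choice of weights.} In this proof, let $p=k-m+1$ and $q=k+m$, and put $\gamma_j:=\min\{1,w_{j\wedge p,\,j\vee q}\}$. Then $\sum_j\gamma_j\ge\bar\rho^2$. By \eqref{eq:monotone}, the weights attain their maximum $\gamma_*$ at every index in $\intv pq$, and $\gamma_j\le w_{ij}$ whenever $i\in\intv pq$ and $j\ne i$.

Choose $J\in\{S,\intv1N\setminus S\}$ carrying at least half of the total weight. One of the intervals $\intv pk$, $\intv{k+1}q$ is contained in $J$. The other, which we call $I$, is disjoint from $J$. Thus $|I|=m$ and
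\begin{equation}\label{eq:weights}
W:=\sum_{j\in J}\gamma_j\ge\max\{\bar\rho^2/2,\,m\gamma_*\},\qquad\gamma_j\le w_{ij}\quad(i\in I,\ j\in J).
\end{equation}
Let $Q=\wt P_J$. This is a measurable function of $H$, defined almost surely, and replacing $H$ by $O_t^\T HO_t$ replaces $Q$ by $O_t^\T QO_t$. For either choice of $J$, the nonzero singular values of $QP_{J^c}$, and also those of $(\Id-Q)P_J$, are the nonzero sines of the principal angles between $U_S$ and $\wt U_S$.

\medskip
\noindent\emph{Step 2. The test function.} Let $\iota$ be the $N\times m$ matrix with columns $e_i$, $i\in I$; we index its columns by $I$. Put
\[ Y:=Q\iota,\qquad M:=(\eta^2+Y^\T Y)^{-1/2},\qquad\Gamma:=Q-YM^2Y^\T. \]
Since $\|YM\|\le1$ and $QY=Y$, the matrix $\Gamma$ is positive semidefinite. For $i\in I$ and $j\in J$, define
\[ Y_t:=QO_t^{ij}\iota,\qquad Z_t:=\eta^2+Y_t^\T Y_t,\qquad\psi_{ij}(t):=\tr Z_t^{1/2}. \]
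Thus $\psi_{ij}(t)$ is a fixed smooth function of the projection $O_t^\T QO_t$. The rotations $O_t$ form a one-parameter group, so replacing $H$ by $O_t^\T HO_t$ turns $\psi_{ij}'(0)$ into $\psi_{ij}'(t)$. The first two derivatives of $\psi_{ij}$ are bounded uniformly in $H$ and $t$, by compactness. Lemma \ref{lem:score}, applied to $F(H)=\psi_{ij}'(0)$, gives
\begin{equation}\label{eq:parts}
\E\,\psi_{ij}''(0)=\E[\psi_{ij}'(0)\,\xi_{ij}].
\end{equation}

Let dots denote derivatives at $t=0$. We have $\dot Y=Qe_je_i^\T$ and $\ddot Y=-Ye_ie_i^\T$, where now $e_i\in\R^I$. Hence $\dot Z=T+T^\T$ with $T:=Y^\T e_je_i^\T$, and
\[ \psi_{ij}'(0)=\tfrac12\tr(M\dot Z)=(YM)_{ji},\qquad\tfrac12\tr(M\ddot Z)=M_{ii}Q_{jj}-(MY^\T Y)_{ii}. \]
Let $s_a^2$ be the eigenvalues of $Z_0$, with $s_a>0$, and let $T_{ab}$ be the entries of $T$ in a corresponding orthonormal eigenbasis. Differentiating $\frac12\tr(Z_t^{-1/2}Z_t')$ gives
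\[ \psi_{ij}''(0)=\frac12\tr(M\ddot Z)-\frac12\sum_{a,b}\frac{(T_{ab}+T_{ba})^2}{s_as_b(s_a+s_b)}. \]
Since $(T_{ab}+T_{ba})^2\le(s_a+s_b)(T_{ab}^2/s_a+T_{ba}^2/s_b)$, the subtracted term is at most
\[ \sum_{a,b}\frac{T_{ab}^2}{s_a^2s_b}=\tr(T^\T M^2TM)=M_{ii}\,(YM^2Y^\T)_{jj}. \]
We conclude that
\begin{equation}\label{eq:second}
\psi_{ij}''(0)\ge M_{ii}\Gamma_{jj}-(MY^\T Y)_{ii}.
\end{equation}

Multiply \eqref{eq:parts} by $\gamma_j$ and sum over $i\in I$ and $j\in J$. We have $\tr(MY^\T Y)\le m$ and $\|YM\|_F^2\le m$. By \eqref{eq:second}, the Cauchy--Schwarz inequality and \eqref{eq:weights},
\begin{equation}\label{eq:key}
\E\Big[\tr M\sum_{j\in J}\gamma_j\Gamma_{jj}\Big]\le mW+\sqrt m\,\Big(\sum_{i\in I,\,j\in J}\frac{\gamma_j^2}{w_{ij}}\Big)^{1/2}\le mW+m\sqrt W.
\end{equation}
The random variable on the left is non-negative.

\medskip
\noindent\emph{Step 3. A lower bound on $\Omega$.} Suppose that $\Omega$ occurs. Since $I\subset J^c$, at most $\ell-1$ singular values of $Y$ exceed $\eta/2$. Therefore
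\begin{equation}\label{eq:traceM}
\tr M\ge\frac{2\alpha m}{\sqrt5\,\eta}.
\end{equation}
There is also a subspace of $\Span\{e_j:j\in J\}$, of codimension at most $\ell-1$, whose unit vectors $y$ satisfy $\|(\Id-Q)y\|\le\eta/2$. For such $y$, we have $y^\T Qy\ge3/4$. Since $\iota^\T y=0$, we also have $Y^\T y=-\iota^\T(\Id-Q)y$, and hence $\|MY^\T y\|\le1/2$. Thus $y^\T\Gamma y\ge1/2$.

The positive semidefinite matrix $(\Gamma_{jj'})_{j,j'\in J}$ consequently has at most $\ell-1$ eigenvalues below $1/2$. It dominates $\frac12(\Id-\Pi)$ for an orthogonal projection $\Pi$ of rank at most $\ell-1$. By \eqref{eq:weights},
\begin{equation}\label{eq:Gamma}
\sum_{j\in J}\gamma_j\Gamma_{jj}\ge\frac12\big(W-(\ell-1)\gamma_*\big)\ge\frac{\alpha W}2.
\end{equation}
Combining \eqref{eq:key}, \eqref{eq:traceM} and \eqref{eq:Gamma}, we obtain
\[ \Prob(\Omega)\le\frac{\sqrt5\,\eta}{\alpha^2}\Big(1+\frac1{\sqrt W}\Big)\le\frac{2\sqrt5\,(1+\sqrt2)\,\eps}{\alpha^2}\le\frac{11\eps}{\alpha^2}. \]
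This proves Theorem \ref{thm:lower}. \qed

\section{Proofs of Propositions \ref{prop:DK} and \ref{prop:arctan}}\label{app:elementary}

\subsection{Proof of Proposition \ref{prop:DK}}
We use the Davis--Kahan theorem in the following form \cite[Theorem VII.3.1]{Bhatia}. If $\{\phi_i\}_{i\in I}$ and $\{\wt\phi_j\}_{j\in J}$ lie on opposite sides of an open interval of length $\delta$, then $\|P_I\wt P_J\|\le\|\wt F-F\|/\delta$. Take $\delta=(\phi_p-\phi_q)/2$.

If $\wt\phi_k\ge\phi_q+\delta$, apply this with $I=\intv qN$ and $J=\intv1k$. The matrix $P_{\intv{k+1}N}\wt P_{\intv1k}$ differs from $P_I\wt P_J$ by a matrix of rank at most $\ell-1$. Its $\ell$th singular value, which is $\sin\theta_\ell(U_k,\wt U_k)$, is therefore at most $\|\wt F-F\|/\delta$.

Otherwise $\wt\phi_{k+1}\le\wt\phi_k<\phi_p-\delta$. The same argument then applies to $P_{\intv1k}\wt P_{\intv{k+1}N}$, with $I=\intv1p$ and $J=\intv{k+1}N$. \qed

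\subsection{Proof of Proposition \ref{prop:arctan}}
The number $\vartheta=|f(y)-f(y')|$ is the angle at $z_0$ in the triangle with vertices $z_0,y,y'$. Let $M$ be the length of the longer side meeting at $z_0$. If $\vartheta\le\pi/2$, then $|y-y'|\ge M\sin\vartheta\ge2M\vartheta/\pi$. Otherwise $|y-y'|\ge M\ge M\vartheta/\pi$. \qed

\begin{thebibliography}{99}

\bibitem{BDW} Z. Bao, X. Ding and K. Wang. Singular vector and singular subspace distribution for the matrix denoising model. \emph{Ann. Statist.} 49:370--392, 2021.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111:120--135, 2012.

\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

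\bibitem{CZ} T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46:60--89, 2018.

\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7:1--46, 1970.

\bibitem{DS} R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. \emph{J. Multivariate Anal.} 98:678--694, 2007.

\bibitem{EY} L. Erd\H{o}s and H.-T. Yau. \emph{A Dynamical Approach to Random Matrix Theory}. American Mathematical Society, 2017.

\bibitem{HMNP} I.-B. Haas, M. Meier, Y. Nakatsukasa and T. Park. SuperPCA: subspace analysis and an efficient algorithm for high-dimensional PCA. arXiv:2609.26406.

\bibitem{JW} M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.

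\bibitem{KX} V. Koltchinskii and D. Xia. Perturbation of linear forms of singular vectors under Gaussian noise. In \emph{High Dimensional Probability VII}, pages 397--423. Birkh\"auser, 2016.

\bibitem{LM} P. Lai and O. Mangoubi. Singular subspace perturbation bounds via rectangular random matrix diffusions. arXiv:2406.02502.

\bibitem{Latala} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133:1273--1282, 2005.

\bibitem{LWW} F. Liu, K. Wang and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

\bibitem{LV} P. Loubaton and P. Vallet. Almost sure localization of the eigenvalues in a Gaussian information plus noise model. Application to the spiked models. \emph{Electron. J. Probab.} 16:1934--1959, 2011.

\bibitem{OVW18} S. O'Rourke, V. Vu and K. Wang. Random perturbation of low rank matrices: improving classical bounds. \emph{Linear Algebra Appl.} 540:26--59, 2018.

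\bibitem{OVW} S. O'Rourke, V. Vu and K. Wang. Matrices with Gaussian noise: optimal estimates for singular subspace perturbation. arXiv:1803.00679.

\bibitem{PS} L. Pastur and M. Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society, 2011.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis (Varenna, 1985)}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{TV} P. Tran and V. Vu. Davis--Kahan theorem under a moderate gap condition. arXiv:2510.22393.

\bibitem{Vu} V. Vu. Singular vectors under random perturbation. \emph{Random Structures Algorithms} 39:526--538, 2011.

\bibitem{Wahl} M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

\bibitem{Wang} K. Wang. Analysis of singular subspaces under random perturbations. arXiv:2403.09170.

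\bibitem{Wedin} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12:99--111, 1972.

\bibitem{Zhong} Y. Zhong. Eigenvector under random perturbation: a nonasymptotic Rayleigh--Schr\"odinger theory. arXiv:1702.00139.

\bibitem{ZL} Z. S. Zhong and S. Ling. High-order perturbation and inference for low-rank models: a unified and deterministic framework. arXiv:2612.36419.

\end{thebibliography}

\end{document}
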